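# Fieller-Type Confidence Sets for the Indirect Effect with an Instrumented Mediator: A Sharp Correlation Threshold and a Sharp Design Rule

Claude

*Autonomous unpublished manuscript*

Suppose a binary treatment $D$ is randomized and an endogenous binary mediator $M$ has a binary instrument $Z$. Without covariates, the indirect effect identified by Kim and Lee (2025) is a product over a ratio, $ab/c$, of three reduced-form slopes. The usual standard error is unreliable when $c$ is small, and also when $a$ and $b$ are both small. This paper asks when Fieller's remedy for a ratio, with its critical value $1.96^2$, works for $ab/c$. For normal estimators, we prove that the minimum-distance statistic is stochastically bounded by $\xi_1^2+\omega\xi_2^2$. Here $\xi_1,\xi_2$ are independent $N(0,1)$, $\omega=\max(2|\rho|-1,0)$, and $\rho$ is the correlation between the estimators of $a$ and $b$. No smaller weight works, so $\chi_1^2$ critical values are valid at all levels if and only if $|\rho|\le1/2$. In the causal model with independently assigned $D$ and $Z$, they are uniformly asymptotically valid at all levels if and only if $P(D=1)\max\{P(Z=0),P(Z=1)\}\le1/4$. The balanced $2\times2$ experiment meets this condition with equality.

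## 1 Introduction

Let $D$ be a binary treatment, $M$ a binary mediator and $Y$ an outcome. When $M$ is endogenous, Kim and Lee (2025) use a binary instrumental variable (IV) $Z$ to split the effect of $D$ on $Y$ into a direct and an indirect part. Without covariates, their indirect effect is

$$\theta=\frac{ab}{c},\tag{1.1}$$

where $a$ is the effect of $D$ on $M$, and $b$ and $c$ are the effects of $Z$ on $Y$ and on $M$ among the untreated. They base inference on a normal approximation to the estimator of $\theta$, and they point out that weak IV's are a concern.

Two classical difficulties meet in (1.1). The denominator may be near zero, as in Fieller (1954) and Anderson and Rubin (1949). The numerator has a zero gradient at $a=b=0$, which is the difficulty with the standard error of Sobel (1982). Both can be handled by measuring the distance from the estimates $(\hat a,\hat b,\hat c)$ to the saddle surface $ab=\theta c$. Because this surface is a union of lines, the squared distance is always bounded by a $\chi_2^2$ variable. This "projection" bound, however, makes a 95% interval 25% longer than the usual one when neither difficulty is present. Our question is when $\chi_1^2$ is enough, and whether the experimenter can arrange for that in advance.

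Several results bear on this question. For subvector inference in linear IV models, Guggenberger et al. (2012) removed the projection loss under homoskedasticity, and Guggenberger et al. (2024) did so under an approximate Kronecker covariance. Inoue et al. (2025) study heteroskedastic and nonlinear moment conditions. In our problem the variance of one moment function degenerates with the effect of $M$, and the $\chi_1^2$ bound turns out to be false for some covariance matrices. Andrews and Mikusheva (2016) bound minimum-distance statistics through the curvature of the null surface, but the curvature of $ab=\theta c$ is unbounded as $\theta\to0$.

The closest work is Bei and Navjeevan (2026). For two parameters, they give sufficient conditions for $\chi_1^2$ to be valid: either the null curve is not too curved, or its two branches are close. These conditions cover a product of two uncorrelated estimators. In more general settings they use a bootstrap. The insight that a second branch can compensate for curvature is theirs, and it also drives our proof.

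This paper obtains necessary and sufficient conditions, for three parameters with any nonsingular covariance matrix. With $\rho\equiv\mathrm{Cor}(\hat a,\hat b)$, define

$$\omega(\rho)\equiv\max(2|\rho|-1,\,0).\tag{1.2}$$

Our first finding is that *$\omega(\rho)$ is the smallest weight $\omega\ge0$ for which $\xi_1^2+\omega\xi_2^2$ stochastically bounds the statistic under every null*. The weight 0 gives Fieller's critical value and the weight 1 gives projection. The strength of the IV and the correlations involving $\hat c$ play no role. The result also settles the two-parameter problem of a product of correlated estimators.

Our second finding uses the causal structure. In the only region where the surface is not asymptotically flat, monotonicity of the mediator and the IV exclusion restriction limit $\rho^2$ to

$$P(D=1)\cdot\max\{P(Z=0),\,P(Z=1)\},\tag{1.3}$$

and this limit is sharp. Hence *$\chi_1^2$ critical values are uniformly valid at all levels exactly when (1.3) is at most $1/4$*.

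Section 2 sets up the model and the confidence set. Section 3 presents the bound under normality, and Section 4 presents uniform validity and the design rule. Section 5 concludes. The theorems are proved in the appendix. Observations are independent and identically distributed over $N$ units.

## 2 Indirect Effect as a Product over a Ratio

This section lists the assumptions, derives (1.1) and defines the confidence set. Covariates are left out until Remark 4.

### 2.1 Four Main Assumptions

Let $M^{dz}$ and $Y^{dm}$ be the potential mediators and outcomes, so that $M=M^{DZ}$ and $Y=Y^{DM}$. The notation imposes the exclusion of $Z$ from $Y$. In the terminology of Kim and Lee (2025), the IV compliers have $M^{01}>M^{00}$, and the treatment compliers at $z$ have $M^{1z}>M^{0z}$. We assume:

- **A(a)** $D$, $Z$ and the collection of potential variables are mutually independent, with $\delta\equiv P(D=1)$ and $\zeta\equiv P(Z=1)$ in $(0,1)$.
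- **A(b)** $M^{dz}$ is nondecreasing in $d$ and $z$, and the IV compliers have positive probability.
- **A(c)** $Y^{01}-Y^{00}$ has the same mean $\beta$ in each of the three complier groups that has positive probability.
- **A(d)** For a constant $\eta>0$, $E|Y^{dm}|^4\le1/\eta$ for all $d,m$, and the matrix $V$ defined below has all eigenvalues at least $\eta$.

A(a) is the factorial-experiment case of their C(a). A(b) is their C(b) with IV relevance, and A(c) is their C(d) and C(e). For fixed $(\delta,\zeta)$, let $\mathcal P(\eta)$ be the class of distributions satisfying A(a) to A(d). The class puts no lower bound on any complier share, and $Y$ may be discrete or continuous.

Write $\zeta_1\equiv\zeta$, $\zeta_0\equiv1-\zeta$, $p_{dz}\equiv E(M|D=d,Z=z)$ and $y_z\equiv E(Y|D=0,Z=z)$. Define

$$a\equiv\sum_z\zeta_z(p_{1z}-p_{0z}),\qquad b\equiv y_1-y_0,\qquad c\equiv p_{01}-p_{00},\qquad\mu\equiv(a,b,c)'.$$

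The indirect effect is $\theta\equiv E\{(Y^{01}-Y^{00})(M^{1Z}-M^{0Z})\}$. By A(a) to A(c), $\theta=\beta a$ and $b=\beta c$, which gives (1.1).

### 2.2 Estimator and Confidence Set

Let $\hat\mu=(\hat a,\hat b,\hat c)'$ be the sample analog of $\mu$. The IV regression of Kim and Lee (2025) of $Y$ on $(1,D,M,DZ)$ fits the four $(D,Z)$ cell means exactly. Its slope on $M$ is therefore $\hat b/\hat c$, and their total effect estimator minus their direct effect estimator is $\hat a\hat b/\hat c$.

With $I_{dz}\equiv1[D=d,Z=z]/P(D=d,Z=z)$, the three components of the influence function of $\hat\mu$ are

$$\begin{aligned}
&\textstyle\sum_z\zeta_z\{I_{1z}(M-p_{1z})-I_{0z}(M-p_{0z})\}+(Z-\zeta)(p_{11}-p_{01}-p_{10}+p_{00}),\\
&I_{01}(Y-y_1)-I_{00}(Y-y_0),\\
&I_{01}(M-p_{01})-I_{00}(M-p_{00}).
\end{aligned}\tag{2.1}$$

Let $V$ be their covariance matrix and $\rho\equiv V_{ab}/\sqrt{V_{aa}V_{bb}}$, with sample analogs $\hat V$ and $\hat\rho$. Define

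$$J(\theta_0)\equiv\min_{u:\ u_1u_2=\theta_0u_3}N(\hat\mu-u)'\hat V^{-1}(\hat\mu-u),\qquad CS(q)\equiv\{\theta_0:J(\theta_0)\le q\}.\tag{2.2}$$

$J(0)$ is the smaller of the squared t-values of $\hat a$ and $\hat b$. For $\theta_0\ne0$, the surface is the closure of the union of the lines $\{\beta_0u_1=\theta_0,\ u_2=\beta_0u_3\}$ over $\beta_0\neq0$. Thus $J(\theta_0)$ needs only a one-dimensional search. It is the continuously updated criterion of Stock and Wright (2000) for the moments $(\beta_0\hat a-\theta_0,\ \hat b-\beta_0\hat c)$, minimized over $\beta_0$.

If the first-stage statistic $N\hat c^2/\hat V_{cc}$ exceeds $q$, then $CS(q)$ is a bounded interval, namely the range of $u_1u_2/u_3$ over the ellipsoid $N(\hat\mu-u)'\hat V^{-1}(\hat\mu-u)\le q$. Under a fixed distribution with $(a,b)\ne0$, a Taylor expansion gives its endpoints as

$$\hat a\hat b/\hat c\ \pm\ \sqrt q\times(\text{delta-method standard error})+O_p(N^{-1}).\tag{2.3}$$

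If the first-stage statistic is below $q$, the set is unbounded, as is familiar for ratios (Gleser and Hwang 1987; Dufour 1997). It remains to choose $q$.

## 3 Sharp Bound under Normality

In this section $N=1$, $\hat\mu\sim N(\mu,V)$ and $\hat V=V$. The mean $\mu\in\mathbb R^3$ is unrestricted, and $V$ is any positive definite matrix. Let $\xi_1,\xi_2$ be independent $N(0,1)$.

**THEOREM 1.** *(i) Whenever $ab=\theta c$,*

$$P\{J(\theta)>q\}\le P\{\xi_1^2+\omega(\rho)\,\xi_2^2>q\}\quad\text{for all }q>0.\tag{3.1}$$

*(ii) For every $V$ and every $\omega_0$ with $0\le\omega_0<\omega(\rho)$, there are $q>0$ and $(\mu,\theta)$ with $ab=\theta c$ and $c\ne0$ such that $P\{J(\theta)>q\}>P\{\xi_1^2+\omega_0\xi_2^2>q\}$.*

*In particular, $J(\theta)$ is stochastically bounded by $\chi_1^2$ under every null if and only if $|\rho|\le1/2$.*

**Remark 1.** The proof covers every surface of the form "$ab$ equals an affine function of the parameters", and the example for (ii) is a plane hyperbola. Hence both parts also hold for the hypothesis $ab=\theta$ on two correlated normal means.

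**Remark 2.** The threshold $1/2$ has a geometric meaning. After standardization, the asymptotes of the hyperbola $ab=\text{constant}$ meet at the angle $\arccos|\rho|$. Let the true mean be at the tip of a branch lying in this angle. At small levels, the tip can be made so sharp that rejections come from only one side of the curve, which halves the rejection probability. The branch bends away from that side, which inflates the probability. The opposite branch limits the inflation factor to $\sqrt{2/(1-|\rho|)}$. The two effects cancel at $|\rho|=1/2$, an angle of $60^\circ$.

**Remark 3.** Sharpness refers to all levels at once, and the example for (ii) uses a large $q$. When $|\rho|>1/2$, we do not claim that (3.1) gives the smallest valid critical value at one fixed level such as 5%.

## 4 Uniformly Valid Confidence Sets

Let $q_\alpha(\omega)$ be the $1-\alpha$ quantile of $\xi_1^2+\omega\xi_2^2$. It solves

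$$\frac2\pi\int_0^{\pi/2}\exp\Big\{-\frac{q}{2(\cos^2\varphi+\omega\sin^2\varphi)}\Big\}\,d\varphi=\alpha,$$

and $q_{0.05}(\omega)$ rises continuously from 3.84 at $\omega=0$ to 5.99 at $\omega=1$. We first estimate the weight, and then show how the design restricts it.

### 4.1 Weight Estimated from the Data

**THEOREM 2.** *Take any sequence of data distributions with parameters satisfying $a_Nb_N=\theta_Nc_N$, and any estimators with $\sqrt N(\hat\mu-\mu_N)\to^dN(0,V)$ and $\hat V\to^pV$, where $V$ is positive definite. Then, with $\hat q\equiv q_\alpha(\omega(\hat\rho))$,*

$$\liminf_{N\to\infty}P\{\theta_N\in CS(\hat q)\}\ge1-\alpha.$$

*For the estimators of Section 2.2, this holds uniformly over $\mathcal P(\eta)$, for every $(\delta,\zeta)$ and $\eta$.*

**Remark 4.** Theorem 2 allows covariates $X$. In the notation and under the assumptions of Kim and Lee (2025), the indirect effect at $X=x$ is $a(x)b(x)/c(x)$, where

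$$a(x)=\alpha_d(x)+\alpha_{dz}(x)E(Z|X=x),\qquad b(x)=\beta_z(x),\qquad c(x)=\alpha_z(x).$$

These come from their causal reduced forms for $M$ and $Y$, and Theorem 2 applies to any estimators of them that meet its conditions. If the complier effect $\beta_m(X)$ of $M$ does not vary with $X$, the marginal indirect effect also has the form (1.1), with $a,b,c$ averaged over $X$. Otherwise the marginal effect is an average of ratios, which we do not cover.

### 4.2 Weight Determined by the Design

**THEOREM 3.** *Fix $(\delta,\zeta)$ and $\omega_0\in[0,1]$, and let $\bar\rho\equiv\sqrt{\delta\max(\zeta,1-\zeta)}$. For the estimators of Section 2.2,*

$$\liminf_{N\to\infty}\ \inf_{P\in\mathcal P(\eta)}P\{\theta\in CS(q_\alpha(\omega_0))\}\ge1-\alpha\quad\text{for all }\alpha\in(0,1)\text{ and }\eta>0$$

*if and only if $\omega_0\ge\omega(\bar\rho)$. In particular, the $\chi_1^2$ critical values have this property if and only if*

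$$\delta\max(\zeta,1-\zeta)\le1/4.\tag{4.1}$$

**Remark 5.** Condition (4.1) says that neither treated cell of the $2\times2$ design holds more than a quarter of the population. It holds for $\delta=\zeta=1/2$, for $\delta=1/3$ with $1/4\le\zeta\le3/4$, and for $\delta\le1/4$ with any $\zeta$. In these designs $CS(1.96^2)$ is valid however weakly $D$ and $Z$ move the mediator. By (2.3), it agrees to first order with the usual interval when that interval is justified.

**Remark 6.** Theorem 3 does not assert $|\rho|\le\bar\rho$ throughout the model. The bound is needed, and proved, only as $(a,b)\to0$. The same proof shows that the smaller of $\omega(\hat\rho)$ and $\omega(\bar\rho)$ is a valid weight in every design.

## 5 Conclusions

With an instrumented mediator, the indirect effect is a product over a ratio. We found the exact condition, $|\rho|\le1/2$, under which Fieller's critical value remains valid for it at all levels, and the smallest weighted chi-square bound when the condition fails. The monotonicity and exclusion restrictions used for identification then turn the condition on $\rho$ into the condition (4.1) on the assignment probabilities, which the experimenter controls.

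The results are exact under normality and asymptotic otherwise; we report no simulations. They concern the indirect effect only, and they take the identifying assumption A(c) as given. The marginal effect with covariate-dependent $\beta_m(X)$ is left open.

## APPENDIX

Symbols introduced in Lemmas 1 and 2 are local to the geometric argument. Vectors in the plane $z=0$ are called horizontal, and $|E|$ denotes arc length on the horizontal unit circle.

**Two Geometric Lemmas**

Consider

$$f(x,y,z)=m_1x+m_2y+x(\rho x+gy+kz),\qquad\rho^2+g^2+k^2=1,\quad|\rho|<1.\tag{A.1}$$

Fix $0<r<R$ and let $s\equiv\arccos(r/R)$. For a horizontal unit vector $e$, let $B_e\subset\mathbb R^3$ be the closed ball with center $Re$ and radius $r$. Let $E$ be the open set of $e$ for which $f$ has no zero in $B_e$.

**LEMMA 1.** *If $|\rho|\le1/2$, then $|E|\le4s$.*

**LEMMA 2.** *If $|\rho|>1/2$, then $|E|\le4\arcsin\min(1,\gamma\sin s)$, where $\gamma\equiv(2-2|\rho|)^{-1/2}$.*

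Up to a positive factor, the form (A.1) is preserved by dilations. We therefore scale so that $R^2-r^2=1$. Then $R=1/\sin s$ and

$$B_e=\{p:|p|^2-2Re\cdot p+1\le0\}.$$

Put $t\equiv\pi/2-s$. The ball $B_e$ contains the arc of the unit circle with midpoint $e$ and half-width $t$.

Let $G$ be the union of the corresponding open arcs over $e\in E$. Then $f\ne0$ on $G$. Since $f(0,1,0)=-f(0,-1,0)$, $G$ is not the whole circle. Within each component of $G$, the set $E$ stays at least $t$ away from both ends. So if $G$ has two or more components, then $|E|\le2\pi-4t=4s$, and both lemmas hold.

We may thus assume that $G$ is a single arc. Changing the sign of $f$ if necessary, we have

$$f>0\ \text{ on }G\text{ and on every }B_e,\ e\in E.\tag{A.2}$$

From here on $E$ and $G$ are held fixed, and we may modify $f$ in any way that preserves (A.2).

**Proof of Lemma 1**

Write the length of $G$ as $2(\Phi+t)$. Then $E$ lies in the concentric arc of half-width $\Phi$, whose endpoints $e^\pm$ are in the closure of $E$. Suppose that $|E|>4s$, so that

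$$\Phi=2s+\varepsilon,\qquad\varepsilon>0.$$

The plan is to find a gap in $E$ of length $2\varepsilon$ between $e^-$ and $e^+$.

*Step 1: normalization.* Adding a nonnegative multiple of $x^2$ to $f$ and rescaling, we may take $\rho=1/2$. Let $n_1=(1,0)$, and let $n_2$ be the unit vector along $(1/2,g)$. Their angle $\nu$ lies in $[0,\pi/3]$. Put

$$C\equiv\cos\nu,\qquad\sigma\equiv\frac{1-C}2\le\frac14,\qquad j\equiv4C^2-1,\qquad S\equiv\sqrt{\sigma(\sigma+j)}\ge\sigma.$$

Multiplying $f$ by $2C$, and reflecting $z$ if necessary, gives

$$f(p)=m\cdot p+Q(p),\qquad Q(p)=(n_1\cdot p)(n_2\cdot p+\sqrt j\,z),$$

with $m$ horizontal.

Let $w$ be a horizontal unit vector orthogonal to $n_1+n_2$, and measure angles from $w$. Choose the sign of $w$ and the orientation so that the midpoint of $G$ has angle $\psi\in[0,\pi/2]$. A horizontal unit vector $n$ at angle $\varphi$ has $Q(n)=\sin^2\varphi-\sigma$.

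The half-width of $G$ is $\pi/2+\Phi-s$. So if $|\varphi-\psi-\pi/2|<\Phi-s$, both $n$ and $-n$ lie in $G$, and $2Q(n)=f(n)+f(-n)>0$. This interval of angles must lie inside $(\nu/2,\pi-\nu/2)$, which gives

$$\psi+s+\varepsilon\le\pi/2-\nu/2.\tag{A.3}$$

*Step 2: vertical sections of the balls.* Let $e\in E$, and let $n$ be a horizontal unit vector with $L\equiv Re\cdot n\ge1$. Put $L'\equiv\sqrt{L^2-1}$. The point with horizontal part $\lambda n$ and height $z$ is in $B_e$ exactly when $(\lambda-L)^2+z^2\le L'^2$. On this disc $\lambda>0$, and

$$f=\lambda\{m\cdot n+\lambda Q(n)+\sqrt j\,(n_1\cdot n)z\}.$$

Minimizing the expression in braces over the disc gives

$$m\cdot n+LQ(n)-L'\sqrt{Q(n)^2+j(n_1\cdot n)^2}>0.\tag{A.4}$$

For $e=e^\pm$ the same holds with a weak inequality.

Take $n=w$, for which $Q(w)=-\sigma$ and $(n_1\cdot w)^2=\sigma$. If $e\in E$ has angle $\varphi$ with $|\varphi|\le t$, then $L\sin s=\cos\varphi$ and

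$$L'\sin s=\sqrt{\cos(\varphi+s)\cos(\varphi-s)}\ge\cos(|\varphi|+s).$$

Therefore

$$(m\cdot w)\sin s>\sigma\cos\varphi+S\cos(|\varphi|+s).\tag{A.5}$$

*Step 3: an inequality that ends the proof.* Suppose that

$$(m\cdot w)\sin s\le\cos\psi\,\{\sigma\cos\varepsilon+S\cos(s+\varepsilon)\}.\tag{A.6}$$

By (A.3), $\varepsilon\le t$. Hence (A.5) shows that $E$ has no point with $|\varphi|\le\varepsilon$.

Moreover $\psi<\Phi$. Otherwise $e^-$ has angle $\psi-\Phi\ge0$, and points of $E$ near $e^-$ satisfy $|\varphi|+s<\psi$. For these points (A.5) gives $(m\cdot w)\sin s>(\sigma+S)\cos\psi$, contrary to (A.6).

Thus $[\psi-\Phi,\psi+\Phi]$ contains 0, and its endpoints are outside $(-\varepsilon,\varepsilon)$. It therefore contains $[-\varepsilon,\varepsilon]$, and $|E|\le2\Phi-2\varepsilon=4s$. This is the desired contradiction.

*Step 4: an upper bound on $m\cdot w$.* Choose $L\in[1,R]$ and put

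$$h_0\equiv2s-\arcsin(L\sin s)\le s,\qquad h\equiv h_0+\varepsilon,\qquad\ell\equiv\max(0,\ L-2CL').$$

Our choices below satisfy $0<h_0<h<\pi/2$.

Let $n^\pm$ have angles $\psi\pm(\pi/2+h)$, so that $Re^\pm\cdot n^\pm=L$. With $A_\pm\equiv\cos(h\pm\psi)$, (A.3) gives $A_\pm\ge0$ and $Q(n^\pm)=A_\pm^2-\sigma\ge0$. Since $|n_1\cdot n|\ge|Q(n)|$ and $1+j=4C^2$, (A.4) implies

$$-m\cdot n^\pm\le\ell\,(A_\pm^2-\sigma).$$

Now $A_-n^++A_+n^-=-w\sin2h$, so

$$(m\cdot w)\sin2h\le\ell\,(A_++A_-)(A_+A_--\sigma).$$

Here $A_++A_-=2\cos h\cos\psi$ and $\sigma\le A_+A_-\le\cos^2h$. Consequently

$$m\cdot w\le\ell\cos\psi\,\frac{\cos^2h-\sigma}{\sin h}\le\ell\cos\psi\,\frac{\cos^2h_0-\sigma}{\sin h_0}\cdot\frac{\cos(h_0+\varepsilon)}{\cos h_0}.\tag{A.7}$$

The second inequality holds because $\cos h-\sigma/\cos h$ and $1/\sin h$ are nonnegative and decreasing on the relevant range. Three cases remain.

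*Step 5: the case $s\le\pi/4$.* Take $L=5/4$. Then $L'=3/4$ and $\ell=\max\{0,(12\sigma-1)/4\}$. Also $h_0<s$, so $h<\pi/2$ by (A.3). With $u\equiv\sin^2s\le1/2$,

$$\frac{\sin h_0}{\sin s}=2\sqrt{(1-u)(1-25u/16)}-\frac54(1-2u).$$

The right side is concave in $u$. It equals $3/4$ at $u=0$ and $\sqrt7/4>21/32$ at $u=1/2$. Hence

$$\sin h_0\ge H\equiv\tfrac34(1-u/4)\sin s.$$

We have $H\ge\frac{21}{32}\sin s\ge\sin(s/2)$, so $h_0\ge s/2$. Also $H^2=\frac9{16}u(1-u/4)^2$ is increasing on $[0,1/2]$ and is below $1/4$ at $u=1/2$. It follows that

$$2\sigma(3-4H^2)-(12\sigma-1)(1-H^2-\sigma)=(1-4\sigma)(1-3\sigma-H^2)\ge0.$$

Next, $4H^2\ge\frac{441}{256}u\ge1.7u$, and $\cos s\ge1-0.6u$ by concavity of $\sqrt{1-u}$. Thus

$$2H\cot(s/2)=\tfrac32(1-u/4)(1+\cos s)\ge3-1.65u\ge3-4H^2.$$

The last two displays yield

$$\ell\,\frac{\cos^2h_0-\sigma}{\sin h_0}\le\ell\,\frac{1-H^2-\sigma}{H}\le\sigma\,\frac{3-4H^2}{2H}\le\sigma\cot(s/2).$$

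The ratio $\cos(h_0+\varepsilon)/\cos h_0$ decreases in $h_0$, and $h_0\ge s/2$. So (A.7) gives

$$(m\cdot w)\sin s\le2\sigma\cos\psi\cos(s/2)\cos(s/2+\varepsilon)=\sigma\cos\psi\,\{\cos\varepsilon+\cos(s+\varepsilon)\}.$$

Since $S\ge\sigma$, (A.6) holds.

*Step 6: the case $s>\pi/4$ and $\nu\ge t$.* Take $L=1$. Then $h_0=s$ and $\ell=1$, and $h<\pi/2$ by (A.3). We claim that

$$\cos^2s\le2\sigma+S\cos s.\tag{A.8}$$

Note that $\cos^2s<1/2$ and $\cos^2s=\sin^2t\le\sin^2\nu\le4\sigma$.

If $C^2\ge1/2$, then $j\ge1$ and $S\ge\sqrt\sigma\ge\frac12\cos s$. Each term on the right of (A.8) is then at least $\frac12\cos^2s$.

If $C^2<1/2$, then $\sigma>1/8$, $j\ge2(2C-1)$ and $0\le2C-1<1/2$. Hence $S^2\ge(2C-1)/4\ge(2C-1)^2/2$, and $S\ge(2C-1)\cos s$. Also $2\sigma=1-C\ge(2-2C)\cos^2s$. Adding the two bounds proves (A.8).

By (A.7) and (A.8),

$$(m\cdot w)\sin s\le\cos\psi\,(\sigma+S\cos s)\,\frac{\cos(s+\varepsilon)}{\cos s}.$$

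Since $\cos(s+\varepsilon)\le\cos s\cos\varepsilon$, (A.6) holds.

*Step 7: the case $s>\pi/4$ and $\nu<t$.* Here we reach the contradiction directly. The form $Q$ vanishes on the plane $n_2\cdot p+\sqrt j\,z=0$, and $B_e$ meets this plane exactly when $|n_2\cdot e|\le2C\sin t$. As $C>\cos t$, this includes every $e$ with $|n_2\cdot e|\le\sin2t$. These $e$ form two disjoint antipodal arcs, each of length $4t$.

If $p\in B_e$ lies in the plane, then $-p\in B_{-e}$ and $f(p)+f(-p)=0$. By (A.2), $e$ and $-e$ cannot both be in $E$. Hence $|E|\le2\pi-4t=4s$. $\blacksquare$

**Proof of Lemma 2**

We reduce the claim to Lemma 1 on a smaller circle. Assume $\gamma\sin s<1$, since otherwise there is nothing to prove. Replacing $\rho$ by $|\rho|$ preserves (A.2). After rescaling, $f=m\cdot p+Q$ with

$$Q=x\{(\kappa-1)x+2gy+2kz\},\qquad g^2+k^2=\kappa\equiv\frac{1+|\rho|}{1-|\rho|}=4\gamma^2-1>3.$$

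The eigenvalues of $Q$ are $\kappa$, $0$ and $-1$.

We use the S-lemma (see Pólik and Terlaky 2007). Let $F_0,F_1$ be quadratic polynomials such that $F_1<0$ somewhere and $F_0\ge0$ wherever $F_1\le0$. Then $F_0+\tau F_1\ge0$ everywhere for some $\tau\ge0$.

For $e\in E$, apply this with $F_0=f-\min_{B_e}f$ and $F_1=|p|^2-2Re\cdot p+1$. The eigenvalue $-1$ forces $\tau\ge1$. With $v\equiv1/\tau\in(0,1]$, we get $vf+F_1>0$ on $\mathbb R^3$. Minimizing over $z$, this is equivalent to

$$P_v(p)+(vm-2Re)\cdot p+1>0\quad\text{for all horizontal }p,\tag{A.9}$$

where $P_v\equiv\min_z(|p|^2+vQ)$ has the two expressions

$$\begin{aligned}P_v&=(y+vgx)^2+(1-v)(1+\kappa v)x^2\\&=(1-v)(x^2+y^2)+v(gx+y)^2+k^2v(1-v)x^2.\end{aligned}$$

We now find a form $\tilde Q$ covered by Lemma 1, not depending on $e$ or $v$, whose $\tilde P_v$ satisfies $P_v\le\gamma^2\tilde P_v$ for all $v\in[0,1]$.

If $g^2\le3$, take $\tilde Q=x\{2x+2gy+2\sqrt{3-g^2}\,z\}$. The claim follows from the first expression for $P_v$ and $1+\kappa v\le\gamma^2(1+3v)$.

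If $g^2>3$, put $d\equiv\sqrt{1+g^2}>2$, and use the orthonormal coordinates $\tilde x=(gx+y)/d$ and $\tilde y=(x-gy)/d$. Take $\tilde Q=3\tilde x^2-\tilde y^2$. After a rotation, this is a multiple of the quadratic part of (A.1) with $\rho=1/2$ and $k=0$. Since $4\gamma^2-d^2=k^2$,

$$\gamma^2\tilde P_v-P_v=(\gamma^2-1)(1-v)(\tilde x^2+\tilde y^2)+k^2\{v\tilde x^2-v(1-v)x^2\}.$$

From $|x|\le|\tilde x|+|\tilde y|/d$ we get $v(1-v)x^2\le v\tilde x^2+(1-v)\tilde y^2/d^2$. Also $k^2/d^2=4\gamma^2/d^2-1\le\gamma^2-1$. So the difference is nonnegative.

In either case let $\tilde f\equiv m\cdot p/\gamma+\tilde Q$. Replace $P_v$ by $\gamma^2\tilde P_v$ in (A.9), and then $p$ by $p/\gamma$. This gives

$$v\tilde f(p)+|p|^2-2(R/\gamma)e\cdot p+1>0\quad\text{on }\mathbb R^3.$$

Hence, for every $e\in E$, $\tilde f>0$ on the ball with center $(R/\gamma)e$ and radius $\sqrt{R^2/\gamma^2-1}$. Lemma 1 applied to $\tilde f$ gives $|E|\le4\arcsin(\gamma/R)=4\arcsin(\gamma\sin s)$. $\blacksquare$

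**A Continuity Lemma**

For $l\in\mathbb R^3$, let $\mathcal H(l)\equiv\{h:l\cdot h+h_1h_2=0\}$. Let $d_V$ denote distance in the norm $(h'V^{-1}h)^{1/2}$. If $ab=\theta c$, substituting $u=\mu+h/\sqrt N$ in (2.2) gives

$$J(\theta)=d_{\hat V}^2\{\sqrt N(\hat\mu-\mu),\ \mathcal H(l_N)\},\qquad l_N\equiv\sqrt N\,(b,a,-\theta)'.\tag{A.10}$$

**LEMMA 3.** *Let $x_N\to x$ and $V_N\to V$, with $V$ positive definite. If $l_N\to l$, then $d_{V_N}\{x_N,\mathcal H(l_N)\}\to d_V\{x,\mathcal H(l)\}$. If $|l_N|\to\infty$ and $l_N/|l_N|\to l$, the limit is the $d_V$-distance from $x$ to the plane $l\cdot h=0$.*

**Proof**: The defining polynomials, divided by $|l_N|$ in the second case, converge locally uniformly. The limit polynomial takes both signs near each of its zeros. Indeed, at a zero either its gradient is nonzero, or it equals the product of the first two coordinate increments. By the intermediate value theorem, each zero of the limit is a limit of points of $\mathcal H(l_N)$. This bounds the upper limit of the distances.

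The nearest points are bounded because $0\in\mathcal H(l_N)$, and their cluster points are zeros of the limit. This bounds the lower limit. $\blacksquare$

**Proof of Theorem 1**

(i) Standardize (A.10) by $V^{-1/2}$. Then $J$ is the squared Euclidean distance from an $N(0,I_3)$ vector to a surface $\tilde l\cdot p+(e_a\cdot p)(e_b\cdot p)=0$, where $e_a,e_b$ are unit vectors with $e_a\cdot e_b=\rho$. Choose orthonormal coordinates with the $x$-axis along $e_a$ and the $z$-axis orthogonal to both $e_a$ and $\tilde l$. The surface is then the zero set of a polynomial (A.1), and it contains the $z$-axis.

Let $r\equiv\sqrt q$. Condition on the $z$-coordinate of the normal vector and on its distance $R$ from the $z$-axis. Its horizontal direction is uniform, and a translation along the $z$-axis only changes $m_1$ in (A.1). If $R\le r$, then $J\le q$. If $R>r$, Lemmas 1 and 2 bound the conditional probability of $J>q$ by

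$$\frac2\pi\arcsin\min\Big\{1,\ \frac{\sqrt{1-r^2/R^2}}{\sqrt{1-\omega}}\Big\},\qquad\omega=\omega(\rho).\tag{A.11}$$

Now write $(\xi_1,\xi_2)=R(\cos\varphi,\sin\varphi)$. The event $\xi_1^2+\omega\xi_2^2>r^2$ is the event $(1-\omega)\sin^2\varphi<1-r^2/R^2$. Given $R$, its probability is zero for $R\le r$ and exactly (A.11) for $R>r$. In both settings $R^2\sim\chi_2^2$, so integrating over $R$ proves (3.1). The argument holds for $\mathcal H(l)$ with any $l\in\mathbb R^3$.

(ii) Given $R>r$, the variable $R^2-r^2$ is again $\chi_2^2$. Multiply (A.11), with $\omega_0$ in place of $\omega$, by $r$. Dominated convergence, applied to this and to the case $\omega_0=0$, gives

$$\lim_{r\to\infty}\frac{P(\xi_1^2+\omega_0\xi_2^2>r^2)}{P(\xi_1^2>r^2)}=(1-\omega_0)^{-1/2}.\tag{A.12}$$

First consider $l=(l_1,l_2,0)'$. Then $\mathcal H(l)$ is a cylinder, and the squared distance $J_l$ to it from an $N(0,V)$ vector involves only the first two coordinates. In suitable standardized coordinates, $h_1h_2$ is a nonzero multiple of $\kappa x^2-y^2$, where $\kappa=(1+|\rho|)/(1-|\rho|)$. Fix $v\in(0,1)$, and choose $(l_1,l_2)$ so that the curve is the zero set of

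$$f=2(r/v)y+\kappa x^2-y^2.$$

A point $(u_1,u_2)$ is farther than $r$ from the curve whenever

$$\min_p\{vf(p)+|p-u|^2-r^2\}=\frac{\kappa v}{1+\kappa v}u_1^2+u_2^2-r^2-\frac{(u_2-r)^2}{1-v}>0.$$

Substitute $u_2=r+y_0/r$. As $r\to\infty$, this expression tends to $\kappa vu_1^2/(1+\kappa v)+2y_0$. With $\phi$ the $N(0,1)$ density, the density of $(u_1,y_0)$ is $\phi(u_1)\{\phi(r)/r\}\exp\{-y_0-y_0^2/(2r^2)\}$. Also $P(\xi_1^2>r^2)\sim2\phi(r)/r$. Fatou's lemma gives

$$\liminf_{r\to\infty}\frac{P(J_l>r^2)}{P(\xi_1^2>r^2)}\ge\frac12\int\phi(u_1)\exp\Big\{\frac{\kappa vu_1^2}{2(1+\kappa v)}\Big\}du_1=\frac{\sqrt{1+\kappa v}}2.$$

As $v\to1$, the right side tends to $(2-2|\rho|)^{-1/2}$. This exceeds the limit in (A.12), because $\omega_0<2|\rho|-1$. Hence there are $q$ and $l=(l_1,l_2,0)'$ with

$$P(J_l>q)>P(\xi_1^2+\omega_0\xi_2^2>q).\tag{A.13}$$

Finally take $(b,a)=(l_1,l_2)$ and $\theta=ab/c$, and let $c\to\infty$. Then $(b,a,-\theta)'\to l$. By Lemma 3 and Fatou's lemma, (A.13) holds for $J(\theta)$ once $c$ is large. $\blacksquare$

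**Proof of Theorem 2**

Every subsequence has a further subsequence along which $l_N$ in (A.10) falls under one of the two cases of Lemma 3. By the extended continuous mapping theorem, $J(\theta_N)\to^dJ_\infty$ along it. If $|l_N|\to\infty$, then $J_\infty\sim\chi_1^2$. If $l_N$ converges, then $J_\infty$ obeys (3.1) by the proof of Theorem 1(i).

Since $\hat q\to^pq_\alpha(\omega(\rho))$ and the bounding law is continuous, in both cases

$$\limsup P\{J(\theta_N)>\hat q\}\le P\{J_\infty\ge q_\alpha(\omega(\rho))\}\le\alpha.$$

For uniformity, take any sequence in $\mathcal P(\eta)$. By A(d), it has a subsequence along which the covariance matrix of (2.1) converges to a positive definite $V$. The cell probabilities are fixed and fourth moments are bounded. Lyapunov's central limit theorem and Chebyshev's inequality therefore give $\sqrt N(\hat\mu-\mu_N)\to^dN(0,V)$ and $\hat V\to^pV$, and the first part applies. $\blacksquare$

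**Proof of Theorem 3**

*Sufficiency.* Take subsequences as in the last proof. If $|l_N|\to\infty$, the limit is $\chi_1^2$ and any $\omega_0\ge0$ works. Otherwise $a\to0$ and $b\to0$, and it suffices to show that the limiting correlation satisfies $|\rho|\le\bar\rho$.

Let $Y_z\equiv Y^{0,M^{0z}}$, $s_z^2\equiv\mathrm{Var}(Y_z)$ and $\Gamma_z\equiv\mathrm{Cov}(M^{0z},Y_z)$. By monotonicity, $a\to0$ implies $p_{1z}-p_{0z}\to0$ for both $z$. So (2.1) gives

$$\begin{aligned}
\delta(1-\delta)V_{aa}&=\textstyle\sum_z\zeta_zp_{0z}(1-p_{0z})+o(1),\\
(1-\delta)V_{bb}&=s_0^2/\zeta_0+s_1^2/\zeta_1,\\
(1-\delta)V_{ab}&=-(\Gamma_1-\Gamma_0).
\end{aligned}\tag{A.14}$$

Let $W\equiv M^{01}-M^{00}$ be the indicator of the IV compliers, so that $\mathrm{Var}(W)=c(1-c)$. The difference $Y_1-Y_0$ has mean $b$ and vanishes when $W=0$. Hence

$$\Gamma_1-\Gamma_0=\mathrm{Cov}(W,Y_1)-p_{00}b=\mathrm{Cov}(W,Y_0)+(1-p_{01})b.$$

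The Cauchy–Schwarz inequality, applied to each of the two expressions, gives

$$(1-\delta)^2V_{ab}^2\le c(1-c)\min(s_0^2,s_1^2)+o(1).$$

By (A.14), $\min(s_0^2,s_1^2)\le\zeta_0\zeta_1(1-\delta)V_{bb}$. Since $1-p_{00}\ge c$ and $p_{01}\ge c$, we also have

$$p_{00}(1-p_{00})+p_{01}(1-p_{01})\ge c\,(p_{00}+1-p_{01})=c(1-c).$$

Thus $c(1-c)\le\delta(1-\delta)V_{aa}/\min(\zeta_0,\zeta_1)+o(1)$. Combining these bounds,

$$V_{ab}^2\le\delta\max(\zeta_0,\zeta_1)\,V_{aa}V_{bb}+o(1).$$

As $V_{aa},V_{bb}\ge\eta$, the limiting correlation satisfies $|\rho|\le\bar\rho$.

*Necessity.* Suppose $\omega_0<\omega(\bar\rho)$. Let $U$ be uniform on $(0,1)$, and let $U'\sim N(0,1)$ be independent of it. For $0<p_0<p_1<1$ and $\tau>0$, set

$$M^{dz}=1[U\le p_z+d\,a_N],\qquad Y^{dm}=1[p_0<U\le p_1]+\tau U'+\beta_Nm,$$

with $0\le a_N\to0$ and $\beta_N\to0$, and with $(D,Z)$ drawn as in A(a). A(b) holds with $c=p_1-p_0$. A(c) holds because the effect of $M$ is constant.

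The limiting $V$ is positive definite. Indeed, only the second component of (2.1) involves $U'$, only the first varies with $M$ among the treated, and the third is nondegenerate. So the sequence eventually lies in some $\mathcal P(\eta)$.

By (A.14), the limiting correlation satisfies

$$\rho^2=\frac{\delta\,\zeta_0\zeta_1\,c^2(1-c)^2}{\{\zeta_0p_0(1-p_0)+\zeta_1p_1(1-p_1)\}\{c(1-c)+\tau^2\}}.$$

Keep $c$ fixed and let $\tau\to0$. The expression tends to $\delta\zeta_0$ as $p_0\to0$, and to $\delta\zeta_1$ as $p_1\to1$. We can therefore fix $(p_0,p_1,\tau)$ with $\omega(\rho)>\omega_0$.

For this $V$, take $q$ and $l=(l_1,l_2,0)'$ from (A.13). Since $\mathcal H(-l)=-\mathcal H(l)$, we may assume $l_2\ge0$. Put $a_N=l_2/\sqrt N$ and $\beta_N=l_1/(c\sqrt N)$. Then $\sqrt N\theta_N=\sqrt Na_N\beta_N\to0$, so $l_N\to l$. With $\alpha\equiv P(\xi_1^2+\omega_0\xi_2^2>q)$, Lemma 3 and (A.13) give

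$$\liminf_{N\to\infty}P\{\theta_N\notin CS(q_\alpha(\omega_0))\}\ge P(J_l>q)>\alpha.\qquad\blacksquare$$
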